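\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\title{A Covering Proof of the Law of Large Numbers\\ for Information Resolution in Separable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raban's law of large numbers for information resolution says that balls with iid centers, and with independent iid radii taking arbitrarily small positive values, almost surely generate the Borel $\sigma$-field of a separable metric space up to null sets. It assumes that the sampling measure is of Vitali type. We give a two-paragraph proof which uses no differentiation of measures and applies to every Borel probability measure.

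The companion statement for left-infinite boxes in $\R^d$ is false for every $d\geq2$. We prove it for measures that have a density with respect to a product of $\sigma$-finite measures, and we identify the limiting $\sigma$-field for all measures. For densities on $[0,1]^d$ bounded away from zero and infinity, we also show that the expected $L^1$ error of the box partition, taken uniformly over $1$-Lipschitz functions, has exact order $(\log n)^{d-1}/n$.
\end{abstract}

\section{Introduction}

An infinite iid sample determines the probability of any given event. Raban \cite{Rab25} asked whether it also supplies the events themselves: if every observation contributes one measurable set, do these sets generate the whole $\sigma$-field, up to null sets? A positive answer is called a law of large numbers for \emph{information resolution}.

Our aim is to prove such laws by writing down the recovering set. To recover $U$, we take \emph{the union of all sampled sets contained in $U$}. This union is countable, so it lies in the generated $\sigma$-field, and it has no points outside $U$. We need only check that it covers almost all of $U$.

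\begin{ex}
Let $X_1,R_1,X_2,R_2,\dots$ be independent and uniform on $[0,1]$. Almost surely, the pairs $(X_n,R_n)$ are dense in the unit square, so each point of $(0,1)$ lies in arbitrarily short intervals $(X_n-R_n,X_n+R_n)$. Every open $U\subseteq(0,1)$ is then the union of the sampled intervals that it contains.
\end{ex}

With other shapes, the sampled sets may cover almost nothing. Write $x\leq y$ for the coordinatewise order on $\R^d$, and let $A_y:=\{x:x\leq y\}$.

\begin{ex}\label{counterexample}
Let $d\geq2$, and let $X_1,X_2,\dots$ be iid from the uniform distribution $\mu$ on the segment
\[
L:=\{(t,1-t,0,\dots,0):0\leq t\leq1\}.
\]
Distinct points of $L$ are incomparable, so $A_{X_n}\cap L=\{X_n\}$; see Figure~\ref{antidiagonal}. Thus every $A_{X_n}$ is $\mu$-null, and every set in $\sigma(A_{X_1},A_{X_2},\dots)$ has measure $0$ or $1$. The Borel set $\{x:x_1\leq1/2\}$ has measure $1/2$, so it is not recovered.
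\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\foreach \a/\b in {1/3,2.2/1.8,3.2/0.8}{\fill[gray!20] (-0.6,-0.6) rectangle (\a,\b);}
\foreach \a/\b in {1/3,2.2/1.8,3.2/0.8}{\draw (-0.6,\b)--(\a,\b)--(\a,-0.6);}
\draw[very thick,blue] (0,4)--(4,0) node[right] {$L$};
\foreach \a/\b in {1/3,2.2/1.8,3.2/0.8}{\fill (\a,\b) circle (2.5pt);}
\draw[dashed] (1,3)--(3.2,3)--(3.2,0.8);
\draw[fill=white] (3.2,3) circle (2.5pt) node[above right] {$r$};
\end{tikzpicture}
\caption{Each sampled box meets $L$ in one point. The box at the coordinatewise maximum $r$ of the samples contains a whole piece of $L$.}
\label{antidiagonal}
\end{figure}

The main results of \cite{Rab25} are two recovery theorems. The first, Theorem~2.1 there, asserts that the boxes $A_{X_n}$ recover the Borel $\sigma$-field for every probability measure on $\R^d$. Example~\ref{counterexample} shows that this cannot be proved as stated, and we give corrected versions. The second, Theorem~2.2 there, concerns random balls in a separable metric space. We prove it in full and remove its hypothesis that the measure is of Vitali type.

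The original proof of the metric theorem uses conditional expectation to construct a best approximation to a given ball. It then applies a density theorem for measures of Vitali type to the error set and argues that a sampled ball improves the approximation. The covering argument needs neither the best approximation nor the density theorem. Its only probabilistic input is that independent trials with a fixed positive chance of success eventually succeed.

Several of the ideas below are classical. Our covering step adapts the separability argument behind the nearest neighbor lemma of Cover and Hart \cite{CH67}. The segment $L$ is the familiar obstruction to the Glivenko--Cantelli theorem for lower layers (see \cite{Wri81} for that problem), and domination by a product measure is used as a hypothesis for uniform laws of large numbers in \cite{HMS26}. Vershik and Hab\"ock \cite[Lemma~4.1]{VH15} show that iid sections of a \emph{pure} function of two variables on standard probability spaces generate the Borel $\sigma$-field up to null sets. Here purity means that, off a null set, distinct points have sections which are not a.e.\ equal. Our Theorem~\ref{limit} is an explicit form of their principle for boxes. None of these results is needed in our proofs.

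\paragraph*{Outline.}
\begin{itemize}
\item[-] In Section~\ref{metric-section}, we prove the metric theorem. That proof depends only on the few lines at the start of Section~\ref{monotone-section}.
\item[-] In Section~\ref{box-section}, we apply the same union construction to boxes, for measures dominated by a product measure. We then find the limit for an arbitrary measure on $\R^d$.
\item[-] In Section~\ref{uniform-section}, we recover the two finite-sample bounds of \cite{Rab25} and sharpen the first to its exact order.
\end{itemize}

\section{Monotone convergence of resolution}\label{monotone-section}

Throughout, $\mu$ is a probability measure on the Borel $\sigma$-field $\B$ of a metric space. The abbreviation ``a.s.''\ refers to the law $\P$ of the sample, and ``null'' refers to $\mu$.

\begin{defn}
For a $\sigma$-field $\G\subseteq\B$, let
\[
\overline{\G}:=\{B\in\B:\mu(B\triangle G)=0\text{ for some }G\in\G\}.
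\]
Given increasing $\sigma$-fields $\F_n\subseteq\B$, put $\F_\infty:=\sigma(\bigcup_n\F_n)$. We write $\F_n\uparrow\G$ if $\overline{\F_\infty}=\overline{\G}$.
\end{defn}

This is the convergence in the theorems of \cite{Rab25}. The class $\overline\G$ is a $\sigma$-field, because $B^c\triangle G^c=B\triangle G$ and $(\bigcup_kB_k)\triangle(\bigcup_kG_k)\subseteq\bigcup_k(B_k\triangle G_k)$. Hence $\F_n\uparrow\B$ as soon as $\overline{\F_\infty}$ contains a family generating $\B$.

\subsection{Monotone convergence of resolution in metric spaces}\label{metric-section}

In a metric space $(S,\rho)$, write $B(x,r):=\{z\in S:\rho(z,x)<r\}$.

\begin{thm}\label{metric}
Let $\mu$ be a Borel probability measure on a separable metric space $(S,\rho)$, and let $\nu$ be a probability measure on $[0,\infty)$ with $\nu((0,\varepsilon))>0$ for all $\varepsilon>0$. Let $X_1,X_2,\ldots\sim\mu$ and $R_1,R_2,\ldots\sim\nu$ all be independent. Put $B_n:=B(X_n,R_n)$ and $\F_n:=\sigma(B_1,\dots,B_n)$. Then $\F_n\uparrow\B$ a.s.
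\end{thm}

\begin{proof}
\emph{Step 1 (Small sampled balls cover almost everything).} Fix $\varepsilon>0$, and choose $\delta\in(0,\varepsilon)$ with $\nu((\delta,\varepsilon))>0$. By separability, countably many balls of radius $\delta/2$ cover $S$. The union $N_\varepsilon$ of the null ones is null. If $D$ is any of the others, the events $\{X_n\in D,\ \delta<R_n<\varepsilon\}$ are independent and have the same positive probability. Almost surely one of them occurs, and then $D\subseteq B_n$. So, a.s., every point outside $N_\varepsilon$ lies in some $B_n$ with $R_n<\varepsilon$.

\medskip
\emph{Step 2 (Fill each open set from inside).} Fix a sample for which this holds for all $\varepsilon=1/k$, $k\geq1$, and let $N:=\bigcup_kN_{1/k}$. Let $U$ be open and $x\in U\setminus N$. Choose $k$ with $B(x,2/k)\subseteq U$, and then $B_n\ni x$ with $R_n<1/k$. The triangle inequality gives $B_n\subseteq U$. Therefore
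\[
U\setminus N\ \subseteq\ \bigcup_{n\,:\,B_n\subseteq U}B_n\ \subseteq\ U.
\]
The middle set belongs to $\F_\infty$, and $N$ is null. Thus $\overline{\F_\infty}$ contains every open set, and so it equals $\B$.
\end{proof}

\begin{rem}
The condition on $\nu$ is necessary if the conclusion is to hold in every such space. If $\nu((0,\varepsilon))=0$, let $\mu$ be uniform on a space of two points at distance $\varepsilon/2$. Then a.s.\ each $B_n$ is empty or is the whole space.
\end{rem}

\subsection{Monotone convergence of resolution in \texorpdfstring{$\R^d$}{Rd}}\label{box-section}

From now on, $X_1,X_2,\dots$ are iid from a Borel probability measure $\mu$ on $\R^d$. We consider the box and grid $\sigma$-fields
\[
\F_n:=\sigma(A_{X_1},\dots,A_{X_n}),\qquad
\widetilde\F_n:=\sigma\bigl(\{x:x_i\leq X_{j,i}\}:i\leq d,\ j\leq n\bigr).
\]
Write $[x,q]:=\{z:x\leq z\leq q\}$, which is empty unless $x\leq q$.

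Step~3 of the proof of \cite[Theorem~2.1]{Rab25} approximates $A_q$ by $A_r$, where $r$ is the coordinatewise maximum of those among the first $n$ samples that lie in $A_q$. The set $A_r$ belongs to $\widetilde\F_n$, but it need not belong to $\overline{\F_\infty}$, as Figure~\ref{antidiagonal} shows. We use the union of the sampled boxes in its place.

\begin{thm}\label{boxes}
Suppose that $\mu\ll m_1\otimes\cdots\otimes m_d$ for some $\sigma$-finite Borel measures $m_i$ on $\R$. Then $\F_n\uparrow\B$ a.s.
\end{thm}

The hypothesis holds for every $\mu$ when $d=1$. In any dimension, it holds for measures with a Lebesgue density, for discrete measures, and for product measures. Its purpose is to provide comparable pairs of points, which Example~\ref{counterexample} lacks.

\begin{lem}\label{comparable}
Under the hypothesis of Theorem~\ref{boxes}, every Borel set $N$ with $\mu(N)>0$ satisfies
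\[
(\mu\otimes\mu)\{(x,y)\in N\times N:x\leq y\}>0.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{comparable}]
Replace each $m_i$ by an equivalent probability measure, and let $m$ be their product. The set $E:=N\cap\{d\mu/dm>0\}$ has $m(E)>0$. By the construction of product measure, $m(E)$ is the infimum of $\sum_km(Q_k)$ over countable covers of $E$ by products $Q_k$ of Borel subsets of $\R$. Hence some such product $Q$ satisfies $m(E\cap Q)>(1-2^{-d-1})\,m(Q)$.

Let $Y,Z$ be independent with law $m(\,\cdot\mid Q)$, which is again a product measure. Then
\[
\P(Y\leq Z)=\prod_{i=1}^d\P(Y_i\leq Z_i)\geq2^{-d}>\P(Y\notin E)+\P(Z\notin E).
\]
So $\{(x,y)\in E\times E:x\leq y\}$ has positive $(m\otimes m)$-measure. The density of $\mu\otimes\mu$ is positive on this set, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boxes}]
Fix $q\in\Q^d$, and consider the Borel set $N:=\{x\in A_q:\mu([x,q])=0\}$. The pairs $x\leq y$ in $N\times N$ have measure at most $\int_N\mu([x,q])\,d\mu(x)=0$, so $N$ is null by Lemma~\ref{comparable}. For each $x\in A_q\setminus N$, a.s.\ some $X_n$ falls in $[x,q]$, and then $x$ belongs to
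\[
V:=\bigcup_{n\,:\,X_n\leq q}A_{X_n}\subseteq A_q.
\]
Fubini's theorem gives $\E[\mu(A_q\setminus V)]=0$. Since $V\in\F_\infty$, we have $A_q\in\overline{\F_\infty}$ a.s. The countably many sets $A_q$, $q\in\Q^d$, generate $\B$.
\end{proof}

For the grid, no hypothesis on $\mu$ is required.

\begin{cor}
For every Borel probability measure $\mu$ on $\R^d$, $\widetilde\F_n\uparrow\B$ a.s.
\end{cor}

\begin{proof}
Apply Theorem~\ref{boxes} to each one-dimensional marginal, and take preimages under the coordinate maps. This recovers all the sets $\{x:x_i\leq t\}$, and they generate $\B$.
\end{proof}

The box $\sigma$-fields also have a deterministic limit for every $\mu$, though it may be smaller than $\B$.

\begin{thm}\label{limit}
Let $\mu$ be any Borel probability measure on $\R^d$. Put $g_q(x):=\mu([x,q])$ and $\B_\mu:=\sigma(g_q:q\in\Q^d)$. Then $\F_n\uparrow\B_\mu$ a.s. In particular, $\F_n\uparrow\B$ holds a.s.\ if $\overline{\B_\mu}=\B$, and fails a.s.\ otherwise.
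\end{thm}

\begin{proof}
\emph{Step 1 (The boxes determine each $g_q$).} For every sample, the function
\[
x\longmapsto\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\one_{\{X_j\leq q\}}\one_{A_{X_j}}(x)
\]
is $\F_\infty$-measurable. At each fixed $x$ it equals $g_q(x)$ a.s., by the strong law of large numbers. By Fubini's theorem, a.s.\ it equals $g_q$ outside a null set. Hence $\B_\mu\subseteq\overline{\F_\infty}$ a.s.

\medskip
\emph{Step 2 (The $g_q$ determine almost every box).} For Borel $D$, let $h_D(x):=\mu\{z\in D:x\leq z\}$. Since $h_{A_q}=g_q$ and the sets $A_{(k,\dots,k)}$ increase to $\R^d$, the $\pi$--$\lambda$ theorem shows that every $h_D$ is $\B_\mu$-measurable. Let $D_k(z)$ be the half-open dyadic cube of side $2^{-k}$ containing $z$, and define the jointly Borel function
\[
h(x,z):=\limsup_{k\to\infty}\frac{h_{D_k(z)}(x)}{\mu(D_k(z))},\qquad\text{with }0/0:=0.
\]
For each $x$, martingale convergence along the dyadic partitions gives $h(x,z)=\one_{\{x\leq z\}}$ for $\mu$-a.e.\ $z$. By Fubini's theorem, for $\mu$-a.e.\ $z$, the indicator $\one_{A_z}$ agrees outside a null set with the $\B_\mu$-measurable function $h(\cdot,z)$. Almost surely every $X_n$ is such a $z$, so $\F_\infty\subseteq\overline{\B_\mu}$.
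\end{proof}

\begin{rem}
If $\mu$ gives positive mass to every nonempty open subset of $\R^d$, then $A_q=\bigcap_{k\geq1}\{g_{q+(1/k,\dots,1/k)}>0\}$ for all $q\in\Q^d$. So the boxes recover $\B$ for every measure of full support, including singular ones.
\end{rem}

\begin{rem}
The randomized Skorokhod embedding of \cite[Corollary~4.1]{Rab25} uses the box theorem only for $d=1$. Theorem~\ref{boxes} covers that case for every $\mu$.
\end{rem}

\section{Uniform convergence of resolution}\label{uniform-section}

We now restrict all sets to $[0,1]^d$ and ask how much a finite sample resolves. As in \cite{Rab25}, we measure the error of a $\sigma$-field $\G$ by
\[
\Delta(\G):=\sup_{\|f\|_{\mathrm{Lip}}\leq1}\bigl\|\E_\mu[f\mid\G]-f\bigr\|_{L^1(\mu)},
\]
where Lipschitz constants refer to the Euclidean norm $|\cdot|$.

\begin{thm}\label{rates}
Let $\mu$ be a probability measure on $[0,1]^d$ whose Lebesgue density lies between $\gamma^{-1}$ and $\gamma$, for some $\gamma\geq1$. Then $\Delta(\F_n)\to0$ and $\Delta(\widetilde\F_n)\to0$ a.s., and for all $n\geq1$,
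\[
\E[\Delta(\F_n)]\leq2d\gamma^2\,\frac{(1+\log n)^{d-1}}{n},
\qquad
\E[\Delta(\widetilde\F_n)]\leq\frac{2\gamma\sqrt{2d}}{n}.
\]
Moreover, for all $n\geq2$,
\[
\E[\Delta(\F_n)]\geq\frac{1}{8\gamma^2n}\Bigl(\frac{\log n}{d}\Bigr)^{d-1}.
\]
\end{thm}

We prove this in Appendix~\ref{appendix}.

\begin{rem}
Theorem~\ref{rates} contains \cite[Theorems~3.1 and~3.2]{Rab25}, which give the orders $(\log n/n)^{1/d}$ for boxes and $\sqrt d/n$ for the grid. For fixed $d$ and $\gamma$, the box rate is in fact within a power of $\log n$ of $1/n$. The same power appears in the expected number of coordinatewise maximal points of a uniform sample \cite{BS66}.
\end{rem}

\appendix

\section{Proof of Theorem~\ref{rates}}\label{appendix}

We compare each point with the upper corner of its cell. This device is used for the grid in \cite[Appendix~A]{Rab25}, and it works equally well for cells which are not rectangles.

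\begin{proof}
\emph{Step 1 (Reduce to the distance from the corner).} Let $\G$ be $\F_n$ or $\widetilde\F_n$. Let $u(x)\in[0,1]^d$ be the coordinatewise supremum of the cell of $\G$ containing $x$, and put $w(x):=u(x)-x\geq0$. If $f$ is $1$-Lipschitz, then $f\circ u$ is $\G$-measurable and $|f-f\circ u|\leq|w|$. Since conditional expectation fixes $f\circ u$ and is a contraction on $L^1(\mu)$,
\begin{equation}\label{corner}
\Delta(\G)\leq2\int|w|\,d\mu.
\end{equation}
The right side is nonincreasing in $n$. We show below that its expectation tends to $0$, which also gives the a.s.\ convergence.

\medskip
\emph{Step 2 (Upper bound for boxes).} Fix $x\in(0,1)^d$ and $i\leq d$, and put $v_i(x):=\prod_{k\neq i}(1-x_k)$. Suppose that $w_i(x)>t>0$. Then some $y$ in the cell of $x$ has $y_i>x_i+t$; in particular, $x_i+t<1$. No sample $X_j$ with $j\leq n$ can lie in
\[
\{z\in[0,1]^d:z\geq x,\ z_i\leq x_i+t\},
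\]
because $A_{X_j}$ would contain $x$ and not $y$. This set has volume $tv_i(x)$, so $\P(w_i(x)>t)\leq e^{-ntv_i(x)/\gamma}$. Integrating in $t$ and using $w_i\leq1$, we obtain
\[
\E[w_i(x)]\leq\gamma\min\Bigl\{1,\frac1{nv_i(x)}\Bigr\}
\leq\frac\gamma n\prod_{k\neq i}\min\Bigl\{n,\frac1{1-x_k}\Bigr\}.
\]
The last inequality holds because the product either equals $1/v_i(x)$, or has one factor equal to $n$ and all others at least $1$. Each factor has Lebesgue integral $1+\log n$ over $[0,1]$. The first bound now follows from \eqref{corner}, since $|w|\leq\sum_iw_i$ and the density of $\mu$ is at most $\gamma$.

\medskip
\emph{Step 3 (Upper bound for the grid).} For $\widetilde\F_n$, the event $w_i(x)>t$ forces the entire slab $\{z\in[0,1]^d:x_i\leq z_i\leq x_i+t\}$, of volume $t$, to contain none of $X_1,\dots,X_n$. Thus $\P(w_i(x)>t)\leq e^{-nt/\gamma}$, and $\E[w_i(x)^2]\leq2\gamma^2/n^2$. By Cauchy--Schwarz, $\E|w(x)|\leq\gamma\sqrt{2d}/n$, and \eqref{corner} gives the second bound.

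\medskip
\emph{Step 4 (Lower bound for boxes).} Take $f(x)=x_1$, and fix $x_2,\dots,x_d$. Let $K$ count the sets among $A_{X_1},\dots,A_{X_n}$ that meet the segment $[0,1]\times\{(x_2,\dots,x_d)\}$, so that $\E[K]\leq\gamma nv_1(x)$. These sets cut the segment into at most $K+1$ intervals, and $\E_\mu[f\mid\F_n]$ is constant on each. On an interval of length $\ell$, we have $\int|x_1-c|\,dx_1\geq\ell^2/4$ for every constant $c$. The lengths sum to $1$, so Cauchy--Schwarz gives
\[
\int_0^1\bigl|\E_\mu[f\mid\F_n](x)-x_1\bigr|\,dx_1\geq\frac1{4(K+1)}.
\]
Take expectations, apply Jensen's inequality, and integrate over $s_k:=1-x_k$ for $2\leq k\leq d$. As the density is at least $\gamma^{-1}$,
\[
\E[\Delta(\F_n)]\geq\frac1{4\gamma}\int_{[0,1]^{d-1}}\frac{ds}{1+\gamma n\,s_2\cdots s_d}.
\]
(For $d=1$, the product is $1$ and there is no integration.) On $[n^{-1/d},1]^{d-1}$ we have $n\,s_2\cdots s_d\geq1$, so
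\[
\E[\Delta(\F_n)]\geq\frac1{8\gamma^2n}\int_{[n^{-1/d},1]^{d-1}}\frac{ds}{s_2\cdots s_d}
=\frac1{8\gamma^2n}\Bigl(\frac{\log n}{d}\Bigr)^{d-1}.\qedhere
\]
\end{proof}

\end{document}
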